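# Multiclass U-Calibration: Can one run of a forecaster be good for every proper loss?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A forecaster is U-calibrated if its predictions have small regret under all bounded proper losses at once. With $K$ outcomes and $T$ rounds, the optimal *expected* regret of each fixed loss is $\Theta(\sqrt{KT})$ [LSS24]. U-calibration as defined in [KPST23] asks for more, because the worst loss is chosen after the forecaster's random draws. Whether the same rate holds for this quantity has remained open. We show that it does not. If $K\ge 4000(1+\ln T)^3$, every forecaster has U-calibration error at least $T/(4+4\ln T)$ on some fixed outcome sequence. This excludes every bound of the form $\mathrm{poly}(K)\,T^{1-\gamma}$ with $\gamma>0$. We then show that the number of outcomes does not affect the exponent of $T$: an online bootstrap forecaster with correlated multipliers has U-calibration error $K^{O(K)}\sqrt{T\log T}$, even against adaptive adversaries. For every fixed $K$ the optimal rate is therefore $\sqrt T$, up to a factor $\sqrt{\log T}$, and the best constant in our bound is $\exp(K^{\Theta(1)})$.

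## 1 Introduction

Published forecasts are used by decision makers whose objectives the forecaster does not know. An agent who best responds to a forecast is in effect scoring it with a proper loss. Kleinberg, Paes Leme, Schneider and Teng [KPST23] therefore proposed to evaluate a forecaster by its largest regret over all bounded proper losses. They called this the U-calibration error and obtained the optimal rate $\sqrt T$ for two outcomes.

For more outcomes, the known $\sqrt T$ guarantees over all proper losses fix a loss first and then average over the forecaster's randomness [KPST23, LSS24, FLMS26, Dew26]. But a forecaster is run once, and all agents see the same run. A small average for each agent does not prevent every run from being bad for some agent.

The following example shows that this can happen. Let $K\ge10$ be even, and let the outcomes $y_t$ be independent and uniform. Forecast $p_t=(\mathbf 1+\epsilon s_t)/K$, where $\epsilon=1/T$ and the $s_t$ are independent random sign vectors with zero sum. Each fixed loss has expected regret $O(\sqrt{KT})$. Unless $T$ is exponential in $K$, with high probability $\langle s_t,s_r\rangle\le K/2$ for all $r\ne t$. Consider an agent who has a null action with payoff $0$, and actions $t=1,\dots,T$ whose payoff on outcome $y$ is
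$$\tfrac14\big(s_t(y)-\tfrac{3\epsilon}4\big)-\tfrac12\big(\mathbb 1\{y=y_t\}-\tfrac1K\big).$$
Under $p_t$, only action $t$ has positive expected payoff. The agent takes it and earns at most $-1/5$, so its regret is at least $T/5$. This particular forecaster is easy to repair, but some randomization is necessary against an adversary. This leads to our question.

> *What regret can a forecaster guarantee to all agents simultaneously, on the run that actually takes place?*

**Problem Setup** We use the standard protocol with $K$ outcomes and $T$ rounds, and allow every proper loss with values in $[-1,1]$. We study $\mathrm{UCal}=\mathbb E\sup_\ell\mathrm{Reg}_\ell$. The weaker pseudo U-calibration error $\sup_\ell\mathbb E\,\mathrm{Reg}_\ell$ has minimax rate $\Theta(\sqrt{KT})$ [LSS24]. The corresponding question for $\mathrm{UCal}$ was left open in [KPST23, LSS24].

**Our Contributions** We show that the two criteria are far apart in their dependence on $K$, and nearly the same in their dependence on $T$.

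(a) Every forecaster has $\mathrm{UCal}=\Omega(T/\log T)$ for all horizons up to $\exp(\Omega(K^{1/3}))$, even against an oblivious adversary (Theorem 4.1). In particular, $\mathrm{UCal}=O(\sqrt{KT})$ is impossible.

(b) We construct a forecaster with $\mathrm{UCal}\le K^{O(K)}\sqrt{T\log T}$ against adaptive adversaries. It does not need to know $T$ (Algorithm 2 and Theorem 5.1).

(c) Together, these results show that the best constant in a bound $C_K\sqrt{T\log T}$ lies between $\exp(\Omega(K^{1/3}))$ and $\exp(O(K\log K))$.

Section 2 reviews earlier work and Section 3 gives the definitions. Section 4 contains the lower bound and Section 5 the forecaster. Section 6 lists the remaining gaps. Full proofs are in the Appendix.

## 2 Related Work

**Calibration:** The U-calibration error is at most twice the $\ell_1$ calibration error. Grid-based calibration [FV98, FH21] therefore gives sublinear bounds, but their exponent tends to one as $K$ grows. Average calibration error $\varepsilon$ is achievable in $K^{\tilde O(1/\varepsilon^2)}$ rounds [Pen25, FGMS25], and $\exp(\mathrm{poly}(1/\varepsilon))$ rounds are necessary in high dimension [FGMS25]. These lower bounds use adversaries that vary on many time scales, as do the swap regret lower bounds of [DDFG24, PR24]. Ours does too. A lower bound for calibration does not imply one for U-calibration, which is the weaker requirement. Swap regret guarantees for downstream agents are studied in [RS24], and for binary outcomes in [HW24].

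**Random reweighting:** Multiplying observations by random weights of mean one is the basis of the Bayesian and online bootstraps [Rub81, FXY18]. Best responding to a reweighted history is analyzed as an online algorithm in [LT18, Dew26]. Our multipliers differ in that they all depend on one $K$-dimensional seed, in a way chosen from the data.

**U-calibration:** The closest works are [KPST23] and [LSS24]. The first proves an $O(K\sqrt T)$ pseudo U-calibration bound. The second improves this to the optimal $\Theta(\sqrt{KT})$. It also bounds $\mathrm{UCal}$ for restricted classes, namely Lipschitz losses, decomposable losses and classes with small covering numbers. Later work adapts the rate to the individual loss [FLMS26, Dew26, NOR26]. As [Dew26] notes, its guarantee does not control $\mathbb E\sup_\ell\mathrm{Reg}_\ell$ over the full class. Both of our theorems concern this quantity.

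## 3 Notations and Problem

Let $K\ge2$ and let $\Delta$ be the probability simplex in $\mathbb R^K$. We identify the outcomes with the basis vectors $e_1,\dots,e_K$. In round $t$ the forecaster draws $p_t\in\Delta$ and then observes an outcome $y_t$. An *oblivious* adversary fixes the outcome sequence in advance. An *adaptive* adversary may choose $y_t$ using everything from earlier rounds, but not the random draws of round $t$.

**Definition 1 (Proper loss).** A loss $\ell:\Delta\times\{e_1,\dots,e_K\}\to[-1,1]$ is proper if $\mathbb E_{y\sim p}\,\ell(p,y)\le\mathbb E_{y\sim p}\,\ell(p',y)$ for all $p,p'\in\Delta$. We write $\mathcal L$ for the set of these losses.

**Definition 2 (U-calibration error).** Let
$$\mathrm{Reg}_\ell=\sum_{t=1}^T\ell(p_t,y_t)-\min_{p\in\Delta}\sum_{t=1}^T\ell(p,y_t),\qquad \mathrm{UCal}=\mathbb E\Big[\sup_{\ell\in\mathcal L}\mathrm{Reg}_\ell\Big].$$
We write $U(K,T)$ for the infimum over forecasters of the largest $\mathrm{UCal}$ over fixed outcome sequences.

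We use two standard descriptions of proper losses.

First, take finitely many affine functions $\lambda_a:\Delta\to[-1,1]$, and let $a(p)$ be the smallest index maximizing $\lambda_a(p)$. Then $\ell(p,y)=-\lambda_{a(p)}(y)$ is proper, because $\mathbb E_{y\sim p}\lambda_a(y)=\lambda_a(p)$.

Second, given $\ell\in\mathcal L$, put $u(p)=-(\ell(p,e_k))_{k\le K}$ and
$$F(x)=\sup_{p\in\Delta}\langle u(p),x\rangle,\qquad x\in\mathbb R^K.$$
The function $F$ is convex and $1$-Lipschitz in $\ell_1$. For nonzero $x\ge0$ write $u(x)=u(x/\|x\|_1)$. Properness gives $F(x)=\langle u(x),x\rangle$ for such $x$. Hence
$$u(x)\in\partial F(x),\qquad \mathrm{Reg}_\ell=F\Big(\sum_ty_t\Big)-\sum_t\langle u(p_t),y_t\rangle.\tag{1}$$

## 4 Limits of U-Calibration with Many Outcomes

**Theorem 4.1.** *Let $L=1+\ln T$ and $K\ge4000L^3$. For every forecaster there is a fixed outcome sequence on which*
$$\mathrm{UCal}\ge\frac{T}{4L}.$$

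The proof is in Appendix A.1. It only uses losses that come from agents with $T+1$ actions.

**Corollary 4.2.** *If $U(K,T)\le\varepsilon T$, then*
$$T\ge\exp\Big(\min\Big\{\frac1{4\varepsilon},\Big(\frac K{4000}\Big)^{1/3}\Big\}-1\Big).$$
*Moreover, fix $\gamma>0$. If $U(K,T)\le C_KT^{1-\gamma}$ for all $T$, then $C_K\ge\exp(\Omega(K^{1/3}))$ as $K\to\infty$.*

*Proof.* If $L$ is smaller than both terms in the minimum, Theorem 4.1 gives $U(K,T)>\varepsilon T$. For the second claim, take $T=\lfloor\exp((K/4000)^{1/3}-1)\rfloor$. The theorem then gives $C_K\ge T^\gamma/(4L)$. ∎

**Proof Outline:** We construct a random outcome process such that, at every time $t$, some bet loses $\Omega(1/L)$ in expectation on *every* remaining round. This bet is a uniform sign vector, independent of everything the forecaster has seen.

We then attach a price to every sign vector, using only the forecasts. The prices make at least a $1/(2T)$ fraction of all bets optimal under $p_t$, and at least as good as abstaining. By concentration on the cube, one of these bets is close to the losing bet, and we add it to the agent's menu. Bets added later are never preferred at earlier forecasts. The agent therefore takes a losing bet in every round, although it could have abstained throughout.

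## 5 Methodology: An Online Bootstrap Forecaster

In the example of Section 1, the loss treats each of $T$ distinct forecasts separately. To prevent this, we concentrate the forecasts on few points. The construction has two parts.

1. We first suppose that the mean $\mu_t\in\Delta$ of the outcome is announced before round $t$. Algorithm 1 then has regret at most $2K$ for every proper loss. For fixed $K$, it effectively uses only $O(\log T)$ distinct forecasts.
2. We then generate the announcements ourselves. Algorithm 2 chooses $\mu_t$ so that it is nearly unbiased on the rounds assigned to each forecast.

### 5.1 Announced Means

Put $r(x)=1-x^2$, and let $\rho$ be the probability density on $(-1,1)$ proportional to $r^{2K-1}$. A *seed* is a vector $z\in(-1,1)^K$. We write $\mathbb E_z$ for expectation over a seed with independent coordinates of density $\rho$. Let
$$r_{\min}(z)=\min_ir(z_i),\qquad\delta=\frac1{512K^3}.$$

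> **Algorithm 1: Rounded bootstrap leader**
>
> **Initialize** $S_0=\mathbf 1$ and $A_0=I$. **Input in round $t$:** $\mu_t\in\Delta$.
>
> 1. Let $v_t=A_{t-1}^{-1}\mu_t$. Let $i_t$ be the first coordinate maximizing $|v_t(i)|$, and let $\sigma_t$ be the sign of $v_t(i_t)$. Set
> $$\eta_t=\frac{\|v_t\|_\infty}{1+\|v_t\|_\infty},\qquad\theta_t=\frac{\eta_t}{2K}.$$
> 2. **Update** $S_t=S_{t-1}+\mu_t$ and $A_t=(A_{t-1}+\sigma_t\mu_te_{i_t}^\top)/(1+\theta_t)$.
> 3. Define the *phase* $k=\lfloor2\sum_{s\le t}\eta_s\rfloor$. Let $b\ge1$ be the first round with this phase.
> 4. **Sample** $z$ from the density $W_t(z)\prod_i\rho(z_i)$, where $W_t(z)=1+\sigma_tz_{i_t}$.
> 5. Define the *level* $j=\lceil\log_2(1/r_{\min}(z))\rceil$. Round $A_b^{-1}(S_t+A_tz-S_b)$ coordinatewise to a nearest point $\zeta$ of $\delta2^{-j}\mathbb Z^K$.
>
> **Output:** the *slot* $q=(k,j,\zeta)$ and the forecast $Q_q/\|Q_q\|_1$, where $Q_q=S_b+A_b\zeta$.

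The vector $S_t+A_tz$ is a bootstrap replicate of the running sum. Apart from the shrinkage by $1+\theta_t$, round $t$ adds $W_t(z)\mu_t$ to it. The multiplier $W_t$ lies in $(0,2)$ and has mean one.

The state $(S_t,A_t)$ depends only on $\mu_1,\dots,\mu_t$. Once a phase has started, each of its slots denotes a fixed forecast. Given the earlier inputs, let $\pi_t(q\mid\mu)$ be the probability of slot $q$ when the input of round $t$ is $\mu$. We give a slot of level $j$ the weight $\omega_q$, and define a constant $\Lambda$, by
$$\omega_q=2^{j+1}(9\cdot2^j/\delta)^K,\qquad \Lambda=16K^2(21K)^{3K}.$$

**Proposition 5.1.** *For all $\mu_1,\dots,\mu_T\in\Delta$, Algorithm 1 is well defined and its forecasts lie in $\Delta$. Moreover:*

1. *For every $\ell\in\mathcal L$,*
$$\sum_{t=1}^T\sum_q\pi_t(q\mid\mu_t)\langle u(Q_q),\mu_t\rangle\ge F\Big(\sum_{t=1}^T\mu_t\Big)-2K.$$
2. *The set $\mathcal Q_T$ of slots that have positive probability in some round $t\le T$ satisfies $\sum_{q\in\mathcal Q_T}1/\omega_q\le5K\ln(T+1)$.*
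3. *In every round, $\sum_q\omega_q\pi_t(q\mid\mu_t)\le\Lambda$.*

The proof is in Appendix A.2.

### 5.2 Unknown Outcomes

> **Algorithm 2: U-calibrated forecaster**
>
> **Initialize** $D_q=0\in\mathbb R^K$ for every slot $q$. **For** $t=1,2,\dots$:
>
> 1. Define $G_t(\mu)=\sum_q\omega_q\pi_t(q\mid\mu)D_q$ for $\mu\in\Delta$.
> 2. Choose a finitely supported distribution $\nu_t$ on $\Delta$ such that
> $$\mathbb E_{\mu\sim\nu_t}\langle G_t(\mu),y-\mu\rangle\le1\quad\text{for every outcome }y.\tag{2}$$
> 3. **Sample** $\mu_t\sim\nu_t$ and run round $t$ of Algorithm 1 on it. Let $q_t$ be the resulting slot, and publish its forecast.
> 4. Observe $y_t$. For every $q$, **update** $D_q\leftarrow D_q+\mathbb 1\{q_t=q\}\,y_t-\pi_t(q\mid\mu_t)\,\mu_t$.

Appendix A.3 constructs $\nu_t$. This second part is an instance of the known technique for making predictions unbiased on a family of events [Bla56, FH21, NRRX23]. The new ingredient is Proposition 5.1, which shows that a small family suffices.

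**Theorem 5.1.** *For every $K\ge2$, every $T\ge1$ and every adaptive adversary, Algorithm 2 satisfies*
$$\mathrm{UCal}\le40K^2(21K)^{3K/2}\sqrt{T\ln(T+1)}.$$

**Remark 1 (On optimality).** For fixed $K$, a single proper loss already forces expected regret $\Omega(\sqrt T)$ [KPST23, LSS24]. The dependence on $T$ is therefore optimal up to a factor $\sqrt{\log T}$. By Corollary 4.2, the constant cannot be reduced to $\exp(o(K^{1/3}))$.

**Remark 2 (On computation).** The state of Algorithm 1 has size $O(K^2)$. Algorithm 2 also keeps a residual for each slot and evaluates slot probabilities. We make no claim that it is computationally efficient.

**Proof Outline:** Without rounding and shrinkage, each replicate satisfies the be-the-leader inequality [KV05] for its own multipliers. Drawing the seed in proportion to $W_t$ turns the average of these inequalities into a regret bound.

Rounding changes the subgradient of $F$ at the forecast. We bound the average change by the curvature of $F$ over the replicates. Shrinking the replicates towards their mean lowers the potential $\mathbb E_zF(S_t+A_tz)$ in proportion to the same curvature. The shrinkage therefore pays for the rounding, for every loss at once.

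Each update multiplies $\det A_t$ by at least $e^{\eta_t/2}$, and this determinant grows only polynomially in $t$. As in the volume argument for barycentric spanners [AK08], there are only $O(K\log T)$ phases. A weighted second moment bound for the residuals $D_q$ finishes the proof.

## 6 Discussion and Future Work

The order of the expectation and the supremum in multiclass U-calibration matters. With polylogarithmically many outcomes, each fixed agent can be guaranteed expected regret $\tilde O(\sqrt T)$. Yet the worst-off agent on the realized run can be forced to have expected regret $\Omega(T/\log T)$. For a fixed number of outcomes, the two criteria agree up to a factor $O(\sqrt{\log T})$.

Two quantitative gaps remain. We do not know whether the factor $\sqrt{\log T}$ is necessary when $K\ge3$. We also locate the logarithm of the optimal constant only between the orders $K^{1/3}$ and $K\log K$. It would be interesting to extend Algorithm 1 to forecasting with contexts.

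## A Appendix

### A.1 Proof of Theorem 4.1

Call $X$ *$v$-sub-Gaussian* if $\mathbb Ee^{aX}\le e^{a^2v/2}$ for all real $a$. We use three standard facts [BLM13].

- Suppose a function of $n$ independent variables changes by at most $c$ when one variable changes. Then the centered function is $(nc^2/4)$-sub-Gaussian.
- A $v$-sub-Gaussian variable satisfies $P(X\le-x)\le e^{-x^2/(2v)}$ for $x\ge0$.
- The maximum of $N$ such variables, independent or not, has expectation at most $\sqrt{2v\ln N}$.

**Step 1: the outcome process.** Let $n=\lfloor K/2\rfloor$, so that $n\ge1600L^3$. Label $2n$ of the outcomes by pairs $(i,\pm1)$ with $i\le n$. Define a linear map $x:\Delta\to\mathbb R^n$ by $x(p)_i=p(i,+1)-p(i,-1)$. Then $\|x(p)\|_1\le1$.

We use the square-root factorization of the triangular all-ones matrix, as in [FHU23]. Let $c_k=\binom{2k}k4^{-k}$ be the Taylor coefficients of $(1-\tau)^{-1/2}$. Squaring the series gives $\sum_{k=0}^dc_kc_{d-k}=1$ for every $d\ge0$. Induction on $c_{k+1}=c_k\frac{2k+1}{2k+2}$ gives $c_k^2\le1/(k+1)$. Hence $\sum_{k<T}c_k^2\le L$.

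Let $Z_1,\dots,Z_T$ be standard Gaussian vectors in $\mathbb R^n$, and let $I_1,\dots,I_T$ be uniform on $\{1,\dots,n\}$. All of these are independent of each other and of the forecaster's randomness. Taking signs coordinatewise, define
$$m_s=\mathrm{sign}\Big(\sum_{j=1}^sc_{s-j}Z_j\Big),\qquad \xi_t=\mathrm{sign}\Big(\sum_{j=t}^Tc_{j-t}Z_j\Big),\qquad y_s=(I_s,m_s(I_s)).$$
The law of the outcomes does not depend on the forecaster. It therefore suffices to bound $\mathbb E\sup_\ell\mathrm{Reg}_\ell$ from below under this law.

The forecasts $p_1,\dots,p_t$ are functions of $(Z_j,I_j)_{j<t}$ and the forecaster's randomness. The vector $\xi_t$ is a function of $(Z_j)_{j\ge t}$. Thus
$$\xi_t\text{ is uniform on }\{\pm1\}^n\text{ and independent of }(p_1,\dots,p_t).\tag{3}$$

Let $t\le s$. The two Gaussians that define $\xi_t(i)$ and $m_s(i)$ have covariance $\sum_{j=t}^sc_{j-t}c_{s-j}=1$, and each has variance at most $L$. By the arcsine formula for Gaussian signs,
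$$\mathbb E[\xi_t(i)m_s(i)]\ge\frac2\pi\arcsin\frac1L\ge\frac2{\pi L}.$$
Different coordinates $i$ are independent. So the centered version of $\langle\xi_t,m_s\rangle/n$ is $(1/n)$-sub-Gaussian. Taking the maximum over the at most $T^2$ pairs gives
$$\mathbb E\max_{1\le t\le s\le T}\frac{\langle-\xi_t,m_s\rangle}n\le-\frac2{\pi L}+2\sqrt{\frac Ln}.\tag{4}$$

**Step 2: the prices.** This step is a sequential version of a power diagram with prescribed cell masses [AHA98]. Let $P_w$ be the uniform measure on $\{\pm1\}^n$. Put $\beta=1/(2T)$ and $M_0\equiv0$. For $t=1,\dots,T$ define
$$\begin{aligned}
\phi_t&=\max\big\{\phi:\ P_w\big(\langle w,x(p_t)\rangle-M_{t-1}(w)\ge\phi\big)\ge\beta\big\},\\
\mathcal C_t&=\big\{w:\ \langle w,x(p_t)\rangle-M_{t-1}(w)\ge\phi_t\big\},\\
M_t(w)&=\max\big\{M_{t-1}(w),\ \langle w,x(p_t)\rangle-\phi_t\big\}.
\end{aligned}$$
These objects depend only on $p_1,\dots,p_t$, and $P_w(\mathcal C_t)\ge\beta$.

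The cube is finite and $\phi_t$ is maximal, so $P_w(M_t\ne M_{t-1})<\beta$. Hence $P_w(M_{t-1}\neq0)\le(t-1)\beta$. By symmetry, $P_w(\langle w,x(p_t)\rangle\ge0)\ge1/2$. Therefore
$$P_w\big(\langle w,x(p_t)\rangle-M_{t-1}(w)\ge0\big)\ge\tfrac12-(t-1)\beta\ge\beta.$$
It follows that $\phi_t\ge0$ for all $t$, and then that $0\le M_t\le1$.

Let $w_t$ be the point of $\mathcal C_t$ nearest to $-\xi_t$ in Hamming distance, with ties broken lexicographically. Let $d_t$ be this distance, and put $\bar d_t=\mathbb E[d_t\mid p_1,\dots,p_t]$. Condition on $p_1,\dots,p_t$. By (3), $d_t-\bar d_t$ is $(n/4)$-sub-Gaussian, and $d_t=0$ with probability at least $\beta$. Hence $\beta\le\exp(-2\bar d_t^{\,2}/n)$, which gives $\bar d_t\le\sqrt{nL/2}$.

The variables $d_t-\bar d_t$ are also $(n/4)$-sub-Gaussian unconditionally. So $\mathbb E\max_td_t\le\sqrt{2nL}$. Since $\langle w_t,m_s\rangle\le\langle-\xi_t,m_s\rangle+2d_t$, inequality (4) yields
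$$\mathbb E\max_{1\le t\le s\le T}\frac{\langle w_t,m_s\rangle}n\le-\frac2{\pi L}+5\sqrt{\frac Ln}\le-\frac2{\pi L}+\frac1{8L}\le-\frac1{2L}.\tag{5}$$

**Step 3: the loss.** Define affine functions on $\Delta$ by
$$\lambda_t(p)=\langle w_t,x(p)\rangle-M_t(w_t)\quad(t\le T),\qquad\lambda_{T+1}\equiv0.$$
They take values in $[-2,1]$. Let $a(p)$ be the smallest index maximizing $\lambda_a(p)$. Then $\ell(p,y)=-\frac12\lambda_{a(p)}(y)$ belongs to $\mathcal L$.

Fix a round $s$. Since $w_s\in \mathcal C_s$, we have $M_s(w_s)=\langle w_s,x(p_s)\rangle-\phi_s$. Thus
$$\lambda_s(p_s)=\phi_s\ge0=\lambda_{T+1}(p_s).$$
For $s<t\le T$ we have $M_t(w_t)\ge M_s(w_t)\ge\langle w_t,x(p_s)\rangle-\phi_s$, so $\lambda_t(p_s)\le\phi_s$.

Consequently $a(p_s)\le s$, and $a(p_s)$ is the smallest maximizer among $\lambda_1(p_s),\dots,\lambda_s(p_s)$. So $w_{a(p_s)}$ is a function of $p_1,\dots,p_s$ and $Z_1,\dots,Z_T$. The index $I_s$ is independent of these variables. Using $M_t\ge0$ and (5),
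$$\mathbb E\,\lambda_{a(p_s)}(y_s)\le\mathbb E\big[w_{a(p_s)}(I_s)\,m_s(I_s)\big]=\mathbb E\frac{\langle w_{a(p_s)},m_s\rangle}n\le-\frac1{2L}.$$

The constant forecast $\bar y=\frac1T\sum_sy_s$ has total loss $-\frac T2\max_a\lambda_a(\bar y)\le0$. Therefore
$$\mathbb E\sup_{\ell'\in\mathcal L}\mathrm{Reg}_{\ell'}\ge\mathbb E\,\mathrm{Reg}_\ell\ge-\frac12\sum_{s=1}^T\mathbb E\,\lambda_{a(p_s)}(y_s)\ge\frac T{4L}.\qquad∎$$

### A.2 Proof of Proposition 5.1

We first bound the effect of rounding on subgradients. Recall that a convex function on $\mathbb R^K$ is differentiable almost everywhere.

**Lemma A.1.** *Let $f:\mathbb R^K\to\mathbb R$ be convex and Lipschitz. Let $g$ be a measurable map such that, for each seed $z$, we have $g(z)\in\partial f(z')$ for some $z'$ with $\|z'-z\|_\infty\le\delta r_{\min}(z)$. Then*
$$\mathbb E_z\|g(z)-\nabla f(z)\|_1\le\frac1{8K}\,\mathbb E_z\langle\nabla f(z),z\rangle.$$

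*Proof.* Fix a seed $z$ at which $f$ is differentiable. Put $s=\delta r_{\min}(z)$ and
$$\tilde f(x)=f(x)-f(z)-\langle\nabla f(z),x-z\rangle.$$
The function $\tilde f$ is convex and nonnegative. Let $N_i$ be the second derivative, as a nonnegative measure on $\mathbb R$, of the convex function obtained from $f$ by varying only the $i$th coordinate of $z$. This measure depends only on the other coordinates of $z$. For every real $a$,
$$\tilde f(z+ae_i)\le|a|\,N_i\big([z_i-|a|,\,z_i+|a|]\big).$$

Let $\chi$ be the sign vector of $g(z)-\nabla f(z)$. Write $z'+s\chi=z+d$, so that $\|d\|_\infty\le2s$. The vector $g(z)-\nabla f(z)$ is a subgradient of $\tilde f$ at $z'$. Hence
$$s\|g(z)-\nabla f(z)\|_1\le\tilde f(z+d)-\tilde f(z')\le\frac1K\sum_i\tilde f(z+Kd_ie_i).$$
Let $\kappa=2K\delta=1/(256K^2)$. Then $K|d_i|\le\kappa r(z_i)$, and we obtain
$$\|g(z)-\nabla f(z)\|_1\le2\sum_iN_i\big([z_i-\kappa r(z_i),\,z_i+\kappa r(z_i)]\big).\tag{6}$$

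Now fix $i$ and all coordinates other than $z_i$. By Tonelli's theorem, the expectation of the $i$th summand over $z_i$ is
$$\int P\big(|z_i-x|\le\kappa r(z_i)\big)\,N_i(dx).$$
Suppose that $|z_i-x|\le\kappa r(z_i)$. Since $r(z_i)\le2(1-|z_i|)$, we have $x\in(-1,1)$. Since $r$ is $2$-Lipschitz on this interval, $r(z_i)\le r(x)/(1-2\kappa)$. So $z_i$ lies in an interval around $x$ of length $2\kappa r(x)/(1-2\kappa)$, and $\rho(z_i)\le\rho(x)/(1-2\kappa)^{2K-1}$. The probability in the integral is therefore zero for $|x|\ge1$. For $|x|<1$ it is at most
$$\frac{2\kappa\, r(x)\rho(x)}{(1-2\kappa)^{2K}}\le4\kappa\, r(x)\rho(x).$$

The function $r\rho$ vanishes at $\pm1$ and has derivative $-4Kx\rho(x)$. Integration by parts gives Stein's identity for this Beta law:
$$\int_{(-1,1)}r\rho\,dN_i=4K\,\mathbb E_{z_i}\big[z_i\,\partial_if(z)\big].$$
Average over the other coordinates and sum over $i$ in (6). The resulting constant is $2\cdot4\kappa\cdot4K=1/(8K)$. ∎

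*Proof of Proposition 5.1.* Below, $\|\cdot\|$ denotes the operator norm on $\ell_\infty$.

**Step 1: the determinant.** The update can be written as
$$A_t=\frac{A_{t-1}(I+\sigma_tv_te_{i_t}^\top)}{1+\theta_t}.\tag{7}$$
The matrix in parentheses has determinant $1+\|v_t\|_\infty=1/(1-\eta_t)\ge e^{\eta_t}$. Also $(1+\theta_t)^K\le e^{\eta_t/2}$. Thus $\det A_t\ge e^{\eta_t/2}\det A_{t-1}$, and every $A_t$ is invertible.

The update increases the $\ell_1$ norm of row $i$ by at most $\mu_t(i)$. By induction, row $i$ of $A_t$ has $\ell_1$ norm at most $S_t(i)$. It follows that
$$S_t+A_tz\text{ has positive coordinates whenever }\|z\|_\infty<1.\tag{8}$$
Hadamard's inequality and the AM–GM inequality also give $\det A_T\le\prod_iS_T(i)\le(1+T/K)^K$. Hence $\sum_{t\le T}\eta_t\le2K\ln(1+T/K)$. The number of phases up to round $T$ is therefore at most
$$1+4K\ln(1+T/K)\le5K\ln(T+1).\tag{9}$$

**Step 2: geometry within a phase.** Let $h_t=A_t^{-1}\mu_t$. By (7),
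$$h_t=\frac{(1+\theta_t)\,v_t}{1+\|v_t\|_\infty},\qquad A_t^{-1}A_{t-1}=(1+\theta_t)\Big(I-\frac{\sigma_tv_te_{i_t}^\top}{1+\|v_t\|_\infty}\Big).$$
Since $\theta_t\le\eta_t/4$, these formulas and (7) give
$$\|h_t\|_\infty\le2\eta_t,\qquad\|A_t^{-1}A_{t-1}\|\le e^{5\eta_t/4},\qquad\|A_{t-1}^{-1}A_t\|\le\frac1{1-\eta_t}.$$
Suppose that round $t$ lies in the phase that starts at round $b$. Then $\sum_{b<s\le t}\eta_s<1/2$. Multiplying the bounds above, and using $\prod_s(1-\eta_s)\ge1-\sum_s\eta_s$, we get
$$\|A_t^{-1}A_b\|\le e^{5/8}\le2,\qquad\|A_b^{-1}A_t\|\le2.$$
In addition,
$$\|A_b^{-1}(S_t-S_b)\|_\infty\le\sum_{b<s\le t}\|A_b^{-1}A_s\|\,\|h_s\|_\infty\le2.$$

The vector rounded in line 5 of Algorithm 1 thus lies in $[-4,4]^K$. So does $\zeta$, because $4$ is a multiple of the lattice spacing. Rounding moves each coordinate by at most $\delta2^{-j}/2$. Therefore
$$Q_q=S_t+A_tz'\quad\text{for some }z'\text{ with }\|z'-z\|_\infty\le\delta2^{-j}\le\delta r_{\min}(z).\tag{10}$$
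Since $\delta r(z_i)<1-|z_i|$, we have $\|z'\|_\infty<1$. By (8), the forecast lies in $\Delta$.

**Step 3: part 1.** Let $\Phi_t=\mathbb E_zF(S_t+A_tz)$. Fix $t$, and put $f(z)=F(S_t+A_tz)$. The update rule gives
$$S_{t-1}+A_{t-1}z=S_t+A_t\big(z+\theta_tz-W_t(z)h_t\big).$$
So $\Phi_{t-1}=\mathbb E_zf(z+\theta_tz-W_t(z)h_t)$. By convexity of $f$,
$$\Phi_t-\Phi_{t-1}\le\mathbb E_z\big[W_t(z)\langle\nabla f(z),h_t\rangle\big]-\theta_t\,\mathbb E_z\langle\nabla f(z),z\rangle.\tag{11}$$

Let $q(z)$ be the slot produced by the seed $z$, and put $g(z)=A_t^\top u(Q_{q(z)})$. This map is measurable because there are countably many slots. By (1) and (10), it satisfies the hypothesis of Lemma A.1. Using $0\le W_t\le2$ and $\|h_t\|_\infty\le2\eta_t$,
$$\begin{aligned}
\sum_q\pi_t(q\mid\mu_t)\langle u(Q_q),\mu_t\rangle
&=\mathbb E_z\big[W_t(z)\langle g(z),h_t\rangle\big]\\
&\ge\mathbb E_z\big[W_t(z)\langle\nabla f(z),h_t\rangle\big]-\frac{4\eta_t}{8K}\,\mathbb E_z\langle\nabla f(z),z\rangle\\
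&\ge\Phi_t-\Phi_{t-1}.
\end{aligned}$$
The last line is (11), since $\theta_t=\eta_t/(2K)$.

Now sum over $t$. Jensen's inequality gives $\Phi_T\ge F(S_T)\ge F(\sum_t\mu_t)-K$. Also $\Phi_0\le\mathbb E_z\|\mathbf 1+z\|_1=K$. This proves part 1.

**Step 4: parts 2 and 3.** Since $\zeta\in[-4,4]^K$, each phase has at most $(9\cdot2^j/\delta)^K$ possible slots of level $j$. The sum of $1/\omega_q$ over one phase is therefore at most $\sum_{j\ge0}2^{-j-1}=1$. Together with (9), this proves part 2.

For part 3, use $W_t\le2$ and $2^j\le2/r_{\min}(z)$ to get
$$\sum_q\omega_q\pi_t(q\mid\mu_t)\le8\,(18/\delta)^K\,\mathbb E_z\,r_{\min}(z)^{-(K+1)}.$$
Since $K\ge2$ and $r(x)\ge1-|x|$ on $(-1,1)$,
$$\mathbb E_z\,r_{\min}(z)^{-(K+1)}\le K\,\frac{\int_{-1}^1r^{K-2}}{\int_{-1}^1r^{2K-1}}\le K\cdot\frac2{1/K}=2K^2.$$
Finally, $18/\delta=9216K^3\le(21K)^3$. ∎

### A.3 Proof of Theorem 5.1

Let $V_t=\sum_q\omega_q\|D_q\|_2^2$, evaluated at the end of round $t$. Write
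$$E_{t,q}=\mathbb 1\{q_t=q\}\,y_t-\pi_t(q\mid\mu_t)\,\mu_t$$
for the increment of $D_q$ in round $t$. The vectors $y_t$ and $\mu_t$ are nonnegative and have Euclidean norm at most one. Hence
$$\|E_{t,q}\|_2^2\le\mathbb 1\{q_t=q\}+\pi_t(q\mid\mu_t).\tag{12}$$
By (12) and part 3 of Proposition 5.1, each $V_t$ is finite.

**Step 1: construction of $\nu_t$.** We use the reduction from expected variational inequalities to online learning [ZAT+25]. Part 3 of Proposition 5.1 holds for every candidate input $\mu$. So the Cauchy–Schwarz inequality gives
$$\|G_t(\mu)\|_2\le\Gamma:=1+\sqrt{\Lambda V_{t-1}}\qquad\text{for all }\mu\in\Delta.$$
Let $N=\lceil2\Gamma^2\rceil$ and $\alpha=\sqrt{2/N}/\Gamma$. Start from $\mu^1=\mathbf 1/K$, and let $\mu^{a+1}$ be the Euclidean projection of $\mu^a+\alpha G_t(\mu^a)$ onto $\Delta$. The squared diameter of $\Delta$ is $2$. The online gradient bound [Zin03] therefore gives, for every $y\in\Delta$,
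$$\sum_{a=1}^N\langle G_t(\mu^a),y-\mu^a\rangle\le\frac1\alpha+\frac{\alpha N\Gamma^2}2=\Gamma\sqrt{2N}\le N.$$
So the uniform distribution on $\mu^1,\dots,\mu^N$ satisfies (2).

**Step 2: the residuals.** Condition on the earlier rounds and on $y_t$. The random draws of round $t$ then still have their prescribed law. Expand the squares in $V_t$, and apply (2), (12) and part 3 of Proposition 5.1:
$$\mathbb E[V_t-V_{t-1}\mid\text{earlier rounds},\,y_t]\le2\,\mathbb E_{\mu\sim\nu_t}\langle G_t(\mu),y_t-\mu\rangle+2\Lambda\le4\Lambda.$$
Hence $\mathbb EV_T\le4\Lambda T$.

After round $T$, the residual $D_q$ is zero for every $q\notin\mathcal Q_T$. By Cauchy–Schwarz and part 2 of Proposition 5.1,
$$\mathbb E\sum_q\|D_q\|_1\le\mathbb E\sqrt{K\cdot5K\ln(T+1)\cdot V_T}\le2K\sqrt{5\Lambda T\ln(T+1)}.\tag{13}$$

**Step 3: the regret.** Fix a realization of the run and any $\ell\in\mathcal L$. By the definition of the residuals,
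$$\sum_t(y_t-\mu_t)=\sum_qD_q$$
and
$$\sum_t\langle u(p_t),y_t\rangle=\sum_t\sum_q\pi_t(q\mid\mu_t)\langle u(Q_q),\mu_t\rangle+\sum_{q\in\mathcal Q_T}\langle u(Q_q),D_q\rangle.$$
Part 1 of Proposition 5.1 holds for every input sequence, so it holds for the realized one. Combine it with (1), the Lipschitz property of $F$ and $\|u\|_\infty\le1$. This gives
$$\mathrm{Reg}_\ell\le2K+2\sum_q\|D_q\|_1.$$
The right side does not depend on $\ell$. Take the supremum over $\ell$, then the expectation, and apply (13):
$$\mathrm{UCal}\le2K+16\sqrt5\,K^2(21K)^{3K/2}\sqrt{T\ln(T+1)}\le40K^2(21K)^{3K/2}\sqrt{T\ln(T+1)}.\qquad∎$$
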